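# Regret of Aggregated Momentum: Simplicity Through Terminal Velocity

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated Momentum (AggMo) is an optimizer which averages several velocities, each with its own damping coefficient. Its regret bound, due to Lucas, Sun, Zemel and Grosse, rests on a lemma about weighted sums of squared velocities. We give a short proof in which these sums never arise. Moving the momentum across the update equation before squaring leaves the gradient descent inequality with one linear error term, and the terminal velocity controls that term. The proof also gives a stronger bound, in which momentum costs only an additive constant. The printed theorem needs two corrections: the distance assumption must cover the comparator, and the leading term is missing a sum over coordinates. We show by example that it is false without them.

## 1 Introduction

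Momentum (Polyak, 1964) adds one line to gradient descent, but usually adds pages to its regret analysis. The cause is the squared length of the update. For gradient descent this is a squared gradient, which can be left in the final bound. With momentum it is a squared velocity, which mixes all earlier gradients and has to be taken apart again.

Lucas et al. (2019) do this for AggMo by unrolling each velocity and exchanging the resulting sums. It would be easier to note that no velocity exceeds its *terminal velocity*, the largest gradient norm divided by $1-\beta$. But using that estimate on the squared update charges every round for the largest gradient, and the data dependence of the theorem is lost.

In this work, we arrange the calculation so that the squared momentum has a favorable sign and can be discarded. The velocities then enter only through a linear term with summable weights. There the terminal velocity is accurate enough to recover the data-dependent bound with its constants. The proof needs no auxiliary lemma and invokes no earlier regret bound.

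The theorem of Lucas et al. is false as literally printed, so we prove the corrected statement that their argument supports. Its second and third terms are exactly the published ones. Its first term is at most the published one in dimensions $d\le 2$, and is asymptotically attained in every dimension.

## 2 Background: regret of momentum-based optimization

**Online convex programming.** In round $t$ a learner plays $\theta_t\in\mathbb R^d$ and is shown a convex loss $f_t:\mathbb R^d\to\mathbb R$ (Zinkevich, 2003). Its regret against a minimizer $\theta^*$ of $\sum_{t=1}^T f_t$ is

$$R(T)=\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\theta^*)\big].$$

Let $g_t$ be a gradient or subgradient of $f_t$ at $\theta_t$, and let $g_{1:T,j}=(g_{1,j},\dots,g_{T,j})$. Norms without a subscript are Euclidean. We measure the gradients by

$$M=\max_{t\le T}\|g_t\|,\qquad N=\sqrt{1+\log T}\,\sum_{j=1}^d\|g_{1:T,j}\|_4^2 .$$

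**Aggregated Momentum.** Fix $\gamma>0$, $\lambda\in(0,1)$ and damping coefficients $\beta^{(1)},\dots,\beta^{(K)}\in[0,1)$. Starting from $v_0^{(i)}=0$, and with $\gamma_t=\gamma/\sqrt t$, AggMo performs the updates

$$v_t^{(i)}=\beta^{(i)}\lambda^t\,v_{t-1}^{(i)}-g_t,\qquad \theta_{t+1}=\theta_t+\frac{\gamma_t}{K}\sum_{i=1}^K v_t^{(i)}.\tag{1}$$

The schedules are those of Theorem 1 of Lucas et al., and the indexing is that of their proof.

**The published bound.** That theorem assumes bounded gradients, and that $\theta_1,\dots,\theta_T$ have diameter at most $D$ in $\ell_2$ and $D_\infty$ in $\ell_\infty$. It asserts that

$$R(T)\le\frac{D_\infty^2\sqrt T}{\gamma}+\frac{\gamma N}{2K}\sum_{i=1}^K\frac{1+\beta^{(i)}}{(1-\beta^{(i)})^2}+\frac{D^2}{2K\gamma(1-\lambda)^2}\sum_{i=1}^K\beta^{(i)}.\tag{2}$$

## 3 Simplicity through terminal velocity

**Moving the momentum.** Collect everything that round $t$ inherits from earlier rounds into one vector,

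$$m_t=\frac{\lambda^t}{K}\sum_{i=1}^K\beta^{(i)}v_{t-1}^{(i)}.$$

The update (1) then reads

$$\theta_t-\gamma_t g_t=\theta_{t+1}-\gamma_t m_t.\tag{3}$$

We take the squared distance from each side to $\theta^*$. The left side gives the usual gradient descent expression. On the right side we need only a lower bound, so the term $\gamma_t^2\|m_t\|^2$ can be dropped.

**Paying for it once.** What remains is a cost of $D\|m_t\|$ per round. The velocities are bounded and $m_t$ carries a factor $\lambda^t$, so these costs are dominated by a geometric series. The largest gradient is therefore charged only a bounded amount in total. Since $M^2\le N$, the data-dependent bound can absorb this charge.

## 4 Convergence analysis

### 4.1 Bounding the regret

**Theorem 1.** *Let $T\ge1$, let $f_1,\dots,f_T$ be convex, and suppose that the iterates (1) satisfy $\|\theta_t-\theta^*\|\le D$ for $1\le t\le T$. Then*

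$$R(T)\le\frac{D^2\sqrt T}{2\gamma}+\frac{\gamma}{2}\sum_{t=1}^T\frac{\|g_t\|^2}{\sqrt t}+\frac{DMB}{1-\lambda},\qquad\text{where } B=\frac1K\sum_{i=1}^K\frac{\beta^{(i)}}{1-\beta^{(i)}}.\tag{4}$$

*Consequently,*

$$R(T)\le\frac{D^2\sqrt T}{2\gamma}+\frac{\gamma N}{2K}\sum_{i=1}^K\frac{1+\beta^{(i)}}{(1-\beta^{(i)})^2}+\frac{D^2}{2K\gamma(1-\lambda)^2}\sum_{i=1}^K\beta^{(i)}.\tag{5}$$

Appendix A contains the complete proof. If $\|g_t\|\le G$ for all $t$, then (4) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give

$$R(T)\le\Big(\frac{D^2}{2\gamma}+\gamma G^2\Big)\sqrt T+\frac{DGB}{1-\lambda}.$$

Thus the regret is $O(\sqrt T)$ with no logarithmic factor, and the average regret tends to zero or below. The damping coefficients affect only the additive constant. For the default choice $[0,0.9,0.99]$, they multiply the gradient term by $6697$ in (2) and by $1$ in (4).

### 4.2 Recovering the published bound

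The statement (5) differs from (2) in two places.

**The comparator.** The printed hypothesis bounds distances between iterates, but the published proof applies it to $\theta_t-\theta^*$. Theorem 1 assumes what that proof uses. Under the printed hypothesis alone, Theorem 1 still applies with $D$ replaced by $D+\min_{t\le T}\|\theta_t-\theta^*\|$.

**The leading term.** The published proof telescopes in each coordinate. Each coordinate contributes up to $D_\infty^2\sqrt T/(2\gamma)$, and the sum over coordinates is then omitted. If $\|\theta_t-\theta^*\|_\infty\le D_\infty$ also holds, we may apply Theorem 1 with $\min\{D,\sqrt d\,D_\infty\}$ in place of $D$. The leading term becomes

$$\frac{\min\{D^2,\;dD_\infty^2\}\sqrt T}{2\gamma}.$$

This proves (2) with the sum over coordinates restored. It proves the inequality (2) exactly as printed whenever $d\le2$ or $D^2\le2D_\infty^2$.

Neither correction can be omitted.

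**Proposition 2.** *Fix any $\gamma$, $\lambda$ and damping coefficients as in Section 2. The following hold for differentiable convex losses with $\|\nabla f_t\|_\infty\le1$, where $D$ and $D_\infty$ are the diameters of $\{\theta_1,\dots,\theta_T\}$.*

*(a) If the position of $\theta^*$ is unrestricted, then (2) fails in every dimension.*

*(b) In every dimension $d$ there are instances with $\theta^*=\theta_T$ and $T\to\infty$ on which the ratio of $R(T)$ to the right side of (2) tends to $d/2$, while its ratio to the right side of (5) tends to $1$.*

Hence (2) fails for every $d\ge3$ even when the comparator is an iterate, and the leading constant in (5) cannot be lowered. The construction is in Appendix B and plays no part in the proof of Theorem 1.

## 5 Related work

The proof of Lucas et al. (2019) follows the pattern used for Adam and AMSGrad (Kingma & Ba, 2015; Reddi et al., 2018). We know of no other proof of their bound. Alacaoglu et al. (2020) streamlined this pattern for methods with one momentum buffer. Their analysis allows constant momentum, which neither Theorem 1 nor the original theorem covers. However, it splits the regret into three sums and still needs a lemma on the weighted sum of squared buffers.

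Iiduka (2020) controls the momentum cross term of Adam-type methods by a diameter times a uniform bound on the buffer, as we do. His one-step inequality retains the squared length of the update, and the resulting rates use worst-case gradient bounds. Removing that square is what lets the same crude estimate give a data-dependent result here.

Our telescoping step is that of Zinkevich (2003). The one-step inequality is also closely related to his dynamic regret analysis. Subtracting $\sum_{s<t}\gamma_sm_s$ from both $\theta_t$ and $\theta^*$ turns (3) into gradient descent against a moving comparator, and $D\sum_t\|m_t\|$ is the corresponding path-length penalty. Pairing an error with the next iterate is likewise familiar from inexact proximal gradient methods (Schmidt et al., 2011). Our contribution is to observe that these standard devices, together with $M^2\le N$, yield the whole AggMo bound.

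Other analyses of multiple velocities address different guarantees. Danilova (2022) uses virtual iterates to study AggMo on a fixed smooth objective. Xu et al. (2026) bound the error of an averaged iterate for mixtures of moving averages. Romano et al. (2026) study general online momentum methods under the criterion of gradient equilibrium.

## 6 Evaluation

Table 1 compares our proof with the original. Both use convexity and a telescoping sum, and the table lists the remaining work.

| Task | Lucas et al. (2019) | Appendix A |
|---|---|---|
| Bounding the velocities | A lemma using unrolling, weighted Cauchy–Schwarz, an exchange of sums and two geometric series | A one-line induction |
| Squared length of the update | A sum-of-squares inequality, then the lemma | Does not arise |
| Momentum cross term | Young's inequality in each round, the lemma again, and a bound on $\sum_t\lambda^{t-1}\sqrt t$ | Cauchy–Schwarz and $\sum_t\lambda^t$ |
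| Passing to $\ell_4$ norms | Cauchy–Schwarz and the harmonic sum | The same, with $M^2\le N$ and one scalar AM–GM inequality |

*Table 1: **Steps in the two proofs.** In our proof the last row serves only to weaken (4) to the published form.*

## 7 Conclusion

With geometrically decaying damping, AggMo is gradient descent with a summable perturbation. Keeping the perturbation beside the new iterate removes the squared velocities from the analysis, along with the lemma that controlled them. The resulting argument proves the corrected theorem of Lucas et al. and shows that momentum adds only a constant to the standard gradient descent bound.

# Appendices

## A Convergence Proof

**Proof of (4).** Since $\beta\frac{M}{1-\beta}+M=\frac{M}{1-\beta}$, induction in (1) gives $\|v_t^{(i)}\|\le M/(1-\beta^{(i)})$ for $t\le T$. Hence $\|m_t\|\le\lambda^tMB$.

Put $r_t=\|\theta_t-\theta^*\|$ for $t\le T$, and put $r_{T+1}=0$. Taking squared distances to $\theta^*$ in (3),

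$$r_t^2-2\gamma_t\langle g_t,\theta_t-\theta^*\rangle+\gamma_t^2\|g_t\|^2=\|\theta_{t+1}-\theta^*-\gamma_tm_t\|^2\ge r_{t+1}^2-2\gamma_tD\|m_t\|.$$

For $t<T$, the inequality follows by expanding the square, dropping $\gamma_t^2\|m_t\|^2$ and applying Cauchy–Schwarz. For $t=T$ it holds because its right side is at most zero.

By convexity, $f_t(\theta_t)-f_t(\theta^*)\le\langle g_t,\theta_t-\theta^*\rangle$. Dividing the display by $2\gamma_t$ and summing therefore gives

$$R(T)\le\frac1{2\gamma}\sum_{t=1}^T\sqrt t\,\big(r_t^2-r_{t+1}^2\big)+\frac\gamma2\sum_{t=1}^T\frac{\|g_t\|^2}{\sqrt t}+DMB\sum_{t=1}^T\lambda^t.$$

The first sum equals $\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,r_t^2\le D^2\sqrt T$, and the last is at most $1/(1-\lambda)$. This proves (4).

**Proof of (5).** In each coordinate $j$ we have

$$\max_{t\le T}g_{t,j}^2\le\|g_{1:T,j}\|_4^2,\qquad\sum_{t=1}^T\frac{g_{t,j}^2}{\sqrt t}\le\|g_{1:T,j}\|_4^2\sqrt{1+\log T},$$

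the second by Cauchy–Schwarz and $\sum_{t\le T}1/t\le1+\log T$. Summing over $j$ shows that $M^2\le N$ and that the middle term of (4) is at most $\gamma N/2$. By the AM–GM inequality and $M^2\le N$, the last term of (4) satisfies

$$\frac1K\sum_{i=1}^K\beta^{(i)}\cdot\frac{M}{1-\beta^{(i)}}\cdot\frac{D}{1-\lambda}\le\frac1K\sum_{i=1}^K\beta^{(i)}\left[\frac{\gamma N}{2(1-\beta^{(i)})^2}+\frac{D^2}{2\gamma(1-\lambda)^2}\right].$$

Adding $\frac{\gamma N}{2}\le\frac{\gamma N}{2K}\sum_i(1-\beta^{(i)})^{-2}$ gives the last two terms of (5). ∎

## B Counterexamples

**A small example.** Let $\mathbf 1$ be the all-ones vector. Take $d=5$, $T=2$, $K=1$, $\beta^{(1)}=0$, $\gamma=1$ and $\theta_1=0$, with $f_1(\theta)=\|\theta-\mathbf 1\|_1$ and $f_2=0$. Then $\theta_2=\theta^*=\mathbf 1$, $D_\infty=1$ and $R(2)=5$. The right side of (2) is $\sqrt2+\frac52\sqrt{1+\log2}<4.7$.

**Proof of Proposition 2.** Let $n\ge2$, $T=n^2$ and $I=\{T-n,\dots,T-1\}$. Run (1) from $\theta_1=0$, with $g_t=-\mathbf 1$ for $t\in I$ and $g_t=0$ otherwise.

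Each $m_t$ is a nonnegative multiple of $\mathbf 1$. Its coordinates are at most $\lambda^tB$, by the bound $\|m_t\|\le\lambda^tMB$ with $M=\sqrt d$. Thus $\theta_t=a_t\mathbf 1$, where $a_t=0$ for $t\le T-n$ and

$$\gamma_t\le a_{t+1}-a_t\le\gamma_t(1+\lambda^tB)\qquad(t\in I).$$

As $n\to\infty$, these $n$ increments equal $(1+o(1))\gamma/n$ uniformly. It follows that $D_\infty=a_T\to\gamma$ and $D=\sqrt d\,a_T$.

We now choose losses that produce these gradients. Let $\delta=\gamma/n$, and let $h$ be the Huber function, equal to $x^2/(2\delta)$ for $|x|\le\delta$ and to $|x|-\delta/2$ otherwise. For any $L\ge a_T$, set

$$f_t(x)=\sum_{j=1}^d h(x_j-L)\quad(t\in I),\qquad f_t=0\quad(t\notin I).$$

These losses are convex and differentiable, with $\|\nabla f_t\|_\infty\le1$. For $t\in I$ we have $L-a_t\ge\gamma_{T-1}>\delta$, so $\nabla f_t(\theta_t)=-\mathbf 1$ as required. The unique minimizer of their sum is $\theta^*=L\mathbf 1$, and

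$$R(T)=d\sum_{t\in I}(L-a_t)-\frac{d\gamma}{2}.$$

For (a), fix $n$ and let $L\to\infty$. The regret diverges, while the right side of (2) does not depend on $L$.

For (b), take $L=a_T$, so that $\theta^*=\theta_T$. Then

$$R(T)=(1+o(1))\,\frac{d\gamma}{n}\,(1+2+\dots+n)-\frac{d\gamma}2=(1+o(1))\,\frac{d\gamma n}{2}.$$

Here $N=d\sqrt{n(1+2\log n)}=o(n)$ and $D=O(1)$, so the last two terms of (2) and (5) are $o(n)$. The leading term of (2) is $(1+o(1))\gamma n$, and that of (5) is $(1+o(1))\,d\gamma n/2$. The two ratios therefore tend to $d/2$ and $1$. ∎
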